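\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^\intercal}
\newcommand{\xH}{x_{\mathrm{H}}}
\newcommand{\JH}{J_{\mathrm{H}}}
\newcommand{\Jp}{J_{\mathrm{p}}}
\newcommand{\Je}{J_{\mathrm{e}}}
\newcommand{\Jr}{J_{\mathrm{ratio}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf On the Guaranteed Gain of Event-Based Sampling in LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much event-based sampling is guaranteed to gain over periodic sampling with the same average period $h$ in continuous-time linear-quadratic-Gaussian (LQG) control.
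The controller structure is fixed to a Kalman--Bucy filter that intermittently resets a model-based state feedback, and cost is measured in excess of the continuous-time optimum.
For $n$-dimensional integrators, the ratio of periodic to optimal event-based cost is known to be at least $1+2/n$.
We prove that for every plant of order $n$ with nonzero excess cost, and every $h$, the ratio is at least $1+1/(300\,n\sqrt d\,(d+\alpha h))$.
Here $d$ is the degree of the minimal polynomial of the system matrix, and $\alpha$ is the largest distance from a pole to the imaginary axis.
An explicit scheme with one threshold test per sample achieves this guarantee.
For $d\ge2$, we construct plants showing that its joint dependence on $n$, $d$ and $\alpha h$ is the best possible, up to an absolute constant.
In particular, the smallest relative gain among plants of order at most $n$ with all poles on the imaginary axis is of order $n^{-5/2}$.
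\end{abstract}

\section{INTRODUCTION}
Event-based sampling is harder to implement than periodic sampling, so it is natural to ask what one is sure to get in return.
The classical answer is due to \AA str\"om and Bernhardsson \cite{astrom}: for a scalar integrator driven by white noise, a threshold rule divides the variance by three at an unchanged average sampling rate.
The comparison was extended to symmetric second-order systems in \cite{meng}, and the optimal rule for multidimensional integrators was found in \cite{henningsson}.
The choice of rule matters, since a maximum-norm threshold loses to periodic sampling in high dimensions \cite{meister}.

For output feedback, Mirkin \cite{mirkin} and Goldenshluger and Mirkin \cite{gm} developed a controller structure in which the cost of sampling is that of a linear reset system.
Thelander Andr\'en, Bernhardsson, Cervin and Soltesz \cite{source} combined this structure with \cite{henningsson}.
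For $n$-dimensional integrators with $n\ge2$, they proved that the ratio between the periodic and the optimal event-based cost lies in $[1+2/n,\,3)$.
They treated other plants numerically, through a free boundary problem whose computational cost grows exponentially with $n$.

For general linear plants, much of the literature concerns consistency, meaning that a scheme does at least as well as periodic sampling at the same rate.
Consistent, and under suitable conditions strictly better, schemes are given in \cite{rollout,consistent,yu}.
For discrete-time event-based actuation, \cite{nishida} proves strict improvement under additional conditions and expresses it through plant-dependent quantities.
We are not aware of a lower bound on the relative gain that covers all plants and is uniform in the cost and noise matrices, as the bound of \cite{source} is for integrators.

This paper gives such a bound for the structure of \cite{mirkin} and determines its correct order.
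Whenever sampling degrades performance at all, the ratio exceeds one by at least a constant times
\[
\frac{1}{n\sqrt d\,(d+\alpha h)},
\]
where $d$ is the degree of the minimal polynomial of the system matrix, $\alpha$ is the largest absolute real part of a pole, and $h$ is the average period.
Integrators have $d=1$ and $\alpha=0$, which gives the order $1/n$ of \cite{source}.
For all $2\le d\le n$ and all values of $\alpha h$, we construct plants within these limits whose gain is at most a constant times the same expression, whatever the sampling scheme.
Our absolute constants are not sharp, although we retain the exact bound $1+2/n$ for a lossless class that contains the integrators.
The upper bound $3$ is not addressed.

\section{PROBLEM FORMULATION}
The setting is that of \cite{source}. The plant is
\begin{align}
G:\begin{cases}
\dot x=Ax+B_ww+B_uu,\\
z=C_zx+D_{zu}u,\\
y=C_yx+D_{yw}w,
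\end{cases}
\label{eq:plant}
\end{align}
with $x\in\mathbb R^n$ and Gaussian white noise $w$ of unit intensity.
It satisfies the standard $\mathcal H_2$ assumptions \cite[Sec.~14.5]{zhou}, and the cost $J_z$ is the long-run average of $\E[z\tp z]$.
Throughout, $d\le n$ is the degree of the minimal polynomial of $A$, and
\[
\alpha\coloneqq\max_j|\re\lambda_j(A)|.
\]

\subsection{The Controller Structure}
Let $F$ and $L$ be the feedback and filter gains of the continuous-time LQG controller, and let $\gamma_0$ be its cost.
In the structure of \cite{mirkin}, the sensor runs the Kalman--Bucy filter.
The actuator applies $u=Fx_a$, where $\dot x_a=(A+B_uF)x_a$, and $x_a$ is overwritten by the filter state at the sampling times $t_i$.
This structure is fixed in all that follows. Put
\[
Q\coloneqq F\tp D_{zu}\tp D_{zu}F,\qquad R\coloneqq LD_{yw}D_{yw}\tp L\tp .
\]
Both matrices may be singular.
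The difference between the two controller states obeys
\begin{align}
d\xH=A\xH\,dt+d\epsilon,\qquad \xH(t_i)=0,
\label{eq:reset}
\end{align}
where the scaled innovation $\epsilon$ is a Wiener process with incremental covariance $R\,dt$.

A \emph{sampling scheme} is a sequence of stopping times $0=t_0\le t_1\le\dots$ of the sensor's filtration. Its cost and rate are
\begin{align*}
\JH&\coloneqq\limsup_{T\to\infty}\frac1T\E\int_0^T\xH\tp Q\xH\,dt,\\
f&\coloneqq\limsup_{T\to\infty}\frac1T\E\sum_{i\ge0}1_{t_i\le T}.
\end{align*}
For uniformly bounded sampling intervals, $J_z=\gamma_0+\JH$; see \cite{mirkin,gm} and \cite[Thm.~1]{source}.
As in \cite{source}, schemes are compared through the excess cost $\JH$.

\subsection{The Performance Ratio}
Let $\bar x$ solve \eqref{eq:reset} from $\bar x(0)=0$ without resets, and let $c(t)\coloneqq\bar x(t)\tp Q\bar x(t)$. Define
\begin{align*}
R_t&\coloneqq e^{At}Re^{A\tp t},&\Sigma_t&\coloneqq\int_0^tR_s\,ds,\\
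W_t&\coloneqq\int_0^te^{A\tp s}Qe^{As}ds,& m(t)&\coloneqq\int_0^t\Tr(Q\Sigma_s)\,ds.
\end{align*}
Then $\bar x(t)$ has covariance $\Sigma_t$, and $m(t)=\E\int_0^tc\,ds$ is convex.
From $\Sigma_{t+s}=\Sigma_s+e^{As}\Sigma_te^{A\tp s}$ we get
\begin{align}
m(t+s)=m(t)+m(s)+\Tr(W_s\Sigma_t).
\label{eq:add}
\end{align}
We assume throughout that $m\not\equiv0$, since otherwise every scheme has $\JH=0$.
As $m$ is analytic and nondecreasing, it is then positive for all $t>0$.

Sampling with period $h$ costs $\Jp(h)\coloneqq m(h)/h$. We set
\[
\Je(h)\coloneqq\inf\{\JH: f\le1/h\},\qquad \Jr(h)\coloneqq\frac{\Jp(h)}{\Je(h)}.
\]
The result to be extended is the following.

\begin{theorem}[{\cite[Thm.~5]{source}; see also \cite{astrom,gm} for $n=1$}]
\label{th:source}
Let $A=0$ and $Q,R\succ0$. Then $\Jr=3$ if $n=1$, and $1+2/n\le\Jr<3$ if $n\ge2$. These bounds are tight.
\end{theorem}

\section{BOUNDS ON THE PERFORMANCE RATIO}
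Theorem~\ref{th:source} rests on a closed-form value function, and none is known for general $A$.
We analyze a simple suboptimal scheme instead, and then show that in the worst case the optimal scheme gains only a constant factor more.

\subsection{A Scheme with Two Interval Lengths}
Fix $0<\delta<h$ and put
\[
\Theta\coloneqq\Sigma_{h-\delta}^{1/2}W_{2\delta}\Sigma_{h-\delta}^{1/2}.
\]
If $\Theta\ne0$, then $X\coloneqq\bar x(h-\delta)\tp W_{2\delta}\bar x(h-\delta)$ has a continuous distribution. Let $\theta$ be its median.
The scheme inspects $\xH$ once per interval, at time $t_i+h-\delta$, and sets
\begin{align}
t_{i+1}=\begin{cases}
t_i+h-\delta,&\text{if }\xH\tp W_{2\delta}\xH>\theta,\\
t_i+h+\delta,&\text{otherwise.}
\end{cases}
\label{eq:scheme}
\end{align}
As in rollout methods \cite{rollout}, the decision is based on the predicted cost of waiting.

\begin{theorem}
\label{th:two}
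If $\Theta\neq0$, the scheme \eqref{eq:scheme} has $f=1/h$ and
\begin{align}
h(\Jp-\JH)\ge\frac{\|\Theta\|_F}{\pi}-\frac{m_2}{2},
\label{eq:two}
\end{align}
where $m_2\coloneqq m(h+\delta)-2m(h)+m(h-\delta)$.
\end{theorem}
\begin{proof}
The sampling intervals form independent, identically distributed cycles of mean length $h$.
By the renewal-reward theorem, $f=1/h$ and $h\JH$ is the expected cost of one cycle.
Given the state at time $h-\delta$, waiting has expected cost $X+m(2\delta)$.
Since $\theta$ is the median, $2\E[X1_{X\le\theta}]=\E X-\E|X-\theta|$. By \eqref{eq:add},
\begin{align}
\E X=\Tr\Theta=m(h+\delta)-m(h-\delta)-m(2\delta).
\label{eq:trace}
\end{align}
Therefore
\begin{align*}
h\JH&=m(h-\delta)+\E[(X+m(2\delta))1_{X\le\theta}]\\
&=m(h)+\tfrac12m_2-\tfrac12\E|X-\theta|.
\end{align*}
Let $X'$ be an independent copy of $X$, and let $\vartheta_j$ be the eigenvalues of $\Theta$.
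Then $X-X'$ is distributed as $2\sum_j\vartheta_jU_jV_j$, with all $U_j,V_j$ independent standard normal.
Conditioning on the $U_j$ and applying Jensen's inequality to the norm of the vector $(\vartheta_j|U_j|)_j$ gives
\begin{align*}
\E|X-\theta|&\ge\tfrac12\E|X-X'|\\
&=\sqrt{\tfrac2\pi}\,\E\Big(\sum_j\vartheta_j^2U_j^2\Big)^{1/2}\ge\tfrac2\pi\|\Theta\|_F .
\end{align*}
This proves \eqref{eq:two}.
\end{proof}

\subsection{A Guarantee for the General Case}
The first term in \eqref{eq:two} is the benefit of observing the state, and is of first order in $\delta$.
The second is the price of uneven intervals, and is of second order.
To choose $\delta$ uniformly over plants, we need to limit how fast the covariance can grow.

\begin{lemma}
\label{lem:gram}
Let $(A,R)$ be controllable, $t>0$ and $\nu\ge16d/t+8\alpha$. Then, for $s=0$ and for $s=t$,
\[
R_s\preceq d\nu\,\Sigma_t,\qquad \Tr(\Sigma_t^{-1}R_s)\le n\nu .
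\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
The first inequality is a matrix form of the Nikolskii-type inequalities for exponential sums of K\'os, Erd\'elyi and Denisov; see \cite{erdelyi}.
We follow the strategy of \cite{erdelyi}, which compares a finite interval with an exponentially weighted half-line.
Carrying it out with a Lyapunov equation also gives the trace bound, which is a factor $d$ smaller than what the first inequality implies.
\end{remark}

\begin{theorem}
\label{th:lower}
Consider any plant \eqref{eq:plant} with $m\not\equiv0$, and any $h>0$.

(i) We have
\begin{align}
\Jr(h)\ge1+\frac{1}{300\,n\sqrt d\,(d+\alpha h)}.
\label{eq:main}
\end{align}
At least this improvement is achieved by \eqref{eq:scheme} with
\[
\delta=\frac{h}{85\sqrt{nd}\,(d+\alpha h)}.
\]

(ii) If $AR+RA\tp=0$, in particular if $A=0$, then $\Jr(h)\ge1+2/n$.
\end{theorem}
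\begin{proof}
See the appendix.
\end{proof}

The bound \eqref{eq:main} does not involve $Q$, $R$, the imaginary parts of the poles, or the conditioning of the eigenvectors.
Part (ii) is a simple extension of the known calculation for spherical thresholds \cite{henningsson,gm,meister}.

\subsection{Tightness of the Guarantee}
One might expect the extra factors in \eqref{eq:main} to come from the crudeness of \eqref{eq:scheme}.
The next result shows that no scheme can remove them.

\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ with the following property.
For all integers $2\le d\le n$, all $a\ge0$ and all $h>0$, some plant \eqref{eq:plant} with $m\not\equiv0$, order at most $n$, minimal polynomial of degree at most $d$, and $\alpha h\le a$ satisfies
\[
\Jr(h)\le1+\frac{C}{n\sqrt d\,(d+a)}.
\]
If $a\le d$, then $A$ can be taken nilpotent.
\end{theorem}
\begin{proof}
See the appendix.
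\end{proof}

These plants consist of many independent subsystems.
A few have an output variance that rises very steeply around time $h$, which makes it expensive to postpone a sample.
Larger groups rise on longer time scales and fluctuate little in total, so an early sample is rarely worthwhile.

Since the right-hand side of \eqref{eq:main} decreases in $n$, $d$ and $\alpha h$, the two theorems combine as follows.

\begin{corollary}
Let $2\le d\le n$, and let $\Gamma(n,d,a)$ be the infimum of $\Jr(h)-1$ over the class of plants in Theorem~\ref{th:upper}. Then
\[
\frac1{300}\le n\sqrt d\,(d+a)\,\Gamma(n,d,a)\le C .
\]
\end{corollary}
\smallskip

Taking $d=n$ and $a=0$ gives the order $n^{-5/2}$ for plants with all poles on the imaginary axis.
Thus the bound $1+2/n$ fails for large $n$ even when all poles are at the origin.
Taking $n=d=2$ and $a\to\infty$ shows that no positive guarantee can depend on the order alone, once that order is at least two.

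\section{NUMERICAL EXAMPLES}
For a given plant, \eqref{eq:two} can be much stronger than \eqref{eq:main}, and it needs only two Gramians.
We evaluate it in two cases where these are explicit.

\subsection{Double Integrator Example}
Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=\begin{bmatrix}0&0\\0&1\end{bmatrix},
\]
so that $m(t)=t^4/12$.
With $\delta=h/4$ we have $\Tr\Theta=11h^4/64$ and $\det\Theta=9h^8/65536$.
Hence $\|\Theta\|_F>0.171h^4$, while $m_2/2<0.0316h^4$.
The scheme \eqref{eq:scheme} therefore saves at least $27\%$ of the periodic excess cost, for every $h$.

\subsection{Unstable Example}
The unstable example of \cite{source} has $Q=R=I$ and a symmetric $A$ with eigenvalues $\pm5$, so $m(t)=(\cosh10t-1)/50$.
For $h=0.5$ and $\delta=0.05$ we find $\|\Theta\|_F>1.529$, $m_2/2<0.190$ and $m(h)<1.465$.
This proves $\Jr>1.25$ without solving a free boundary problem.
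The bound is conservative here, as the simulations in \cite{source} give about $3.6$ for the numerically optimized scheme.

\section{CONCLUSION AND FUTURE WORK}
For the controller structure of \cite{mirkin}, the guaranteed gain of event-based sampling has been extended from integrators to all plants with nonzero excess cost, at all sampling rates.
For $d\ge2$, its worst-case order is $1/(n\sqrt d\,(d+\alpha h))$, and one threshold test per sample is enough to attain that order.

The best absolute constants remain open.
For $d=1$, where $A$ is a multiple of the identity, Theorem~\ref{th:source} shows that \eqref{eq:main} has the right order when $\alpha=0$, but we make no claim of tightness for large $\alpha h$.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:gram}}
It suffices to treat $s=0$.
Indeed, the pair $(-A,R)$ has the same $n$, $d$, $\alpha$ and the Gramian $e^{-At}\Sigma_te^{-A\tp t}$, so its case $s=0$ is the case $s=t$ for $(A,R)$.

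Let $M\coloneqq A\tp-(\alpha+4d/t)I$. Every eigenvalue $\lambda$ of $M$ satisfies
\[
4d/t\le-\re\lambda\le\nu/4 .
\]
The claims are invariant under state transformations.
By controllability, we may choose coordinates in which
\begin{align}
\int_0^\infty e^{M\tp s}Re^{Ms}ds=I,\quad\text{so}\quad M+M\tp=-R.
\label{eq:norm}
\end{align}
Then $\Tr R=-2\Tr M\le n\nu/2$.
A real unit vector $\xi$ lies in an $M$-invariant subspace $\mathcal V$ of dimension at most $d$.
Summing the quadratic form of $R$ over an orthonormal basis of $\mathcal V$ that contains $\xi$ gives
\[
\xi\tp R\xi\le-2\Tr(M|_{\mathcal V})\le d\nu/2.
\]
Both claims thus follow once we show $\Sigma_t\succeq I/2$.

For $\xi\in\mathbb C^n$, let $\mathcal E(\xi)\coloneqq\int_0^\infty|e^{Ms}\xi|^2ds$.
Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $M$, with multiplicity, and put $\sigma_j\coloneqq-\re\lambda_j$.
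Starting from $\xi_0=\xi$, we apply one all-pass factor at a time:
\[
\eta_j\coloneqq(M+\bar\lambda_jI)^{-1}\xi_{j-1},\qquad \xi_j\coloneqq(M-\lambda_jI)\eta_j .
\]
The inverses exist because $M$ is Hurwitz, and $\xi_d=0$.
By \eqref{eq:norm}, every $\eta\in\mathbb C^n$ satisfies
\[
|(M+\bar\lambda_jI)\eta|^2-|(M-\lambda_jI)\eta|^2=2\sigma_j\,\eta^*R\eta .
\]
The choice $\eta=\eta_j$ shows that $|\xi_j|\le|\xi_{j-1}|$.
The choice $\eta=e^{Ms}\eta_j$, integrated over $s\ge0$, gives
\[
\mathcal E(\xi_{j-1})-\mathcal E(\xi_j)=2\sigma_j|\eta_j|^2 .
\]
Moreover, $\sigma_j|\eta_j|^2\le-\re(\eta_j^*\xi_{j-1})\le|\eta_j||\xi|$, so $|\eta_j|\le|\xi|/\sigma_j$.
Summing over $j$ yields
\[
\mathcal E(\xi)\le\sum_{j=1}^d\frac{2}{\sigma_j}|\xi|^2\le\frac t2|\xi|^2 .
\]
As $|e^{Ms}\xi|$ is nonincreasing in $s$, this implies $|e^{Mt}\xi|^2\le|\xi|^2/2$. For real $\xi$, we conclude that
\begin{align*}
\xi\tp\Sigma_t\xi&\ge\int_0^t\xi\tp e^{M\tp s}Re^{Ms}\xi\,ds\\
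&=|\xi|^2-|e^{Mt}\xi|^2\ge\tfrac12|\xi|^2 .
\end{align*}

\subsection*{Proof of Theorem \ref{th:lower}}
\emph{Part (i).}
The state never leaves the controllable subspace of $(A,R)$, and we restrict the system to it.
This changes neither $m$ nor the scheme, and does not increase $n$, $d$ or $\alpha$.
Lemma~\ref{lem:gram} can therefore be used with the original values of these parameters.

Put $\nu\coloneqq17(d/h+\alpha)$ and $t_*\coloneqq h-\delta$. Then
\[
d\nu\delta\le\sqrt{nd}\,\nu\delta=\tfrac15 .
\]
Since $\delta\le h/85$ and $16\cdot85/82<17$, the lemma applies with this $\nu$ for all $t\ge h-3\delta$.

We first bound $m_2$. The lemma gives
\[
\Sigma_h-\Sigma_{t_*}=\int_{t_*}^hR_s\,ds\preceq d\nu\delta\,\Sigma_h\preceq\tfrac15\Sigma_h,
\]
so $\Sigma_s\preceq\frac54\Sigma_{t_*}$ for $s\le h$. Define
\[
\Psi\coloneqq\int_{t_*}^h\Sigma_{t_*}^{-1/2}R_s\Sigma_{t_*}^{-1/2}ds\succeq0 .
\]
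By the lemma again, $\Psi\preceq\frac54d\nu\delta I$ and $\Tr\Psi\le\frac54n\nu\delta$.
Hence $\|\Psi\|_F\le\frac54\sqrt{nd}\,\nu\delta=\frac14$.
Using \eqref{eq:add} and $W_\delta\preceq W_{2\delta}$, we obtain
\begin{align}
m_2=\Tr\big(W_\delta(\Sigma_h-\Sigma_{t_*})\big)\le\Tr(\Theta\Psi)\le\tfrac14\|\Theta\|_F .
\label{eq:m2}
\end{align}

Next we bound $\Theta$ from below. For $0\le s\le2\delta$,
\[
R_s\preceq d\nu\,e^{As}\Sigma_{h-3\delta}e^{A\tp s}\preceq d\nu\,\Sigma_{t_*},
\]
and so $m''(s)\le d\nu\,m'(t_*)$. Since $m(0)=m'(0)=0$ and $m$ is convex,
\[
m(2\delta)\le2\delta^2d\nu\,m'(t_*)\le\tfrac15\big(m(h+\delta)-m(h-\delta)\big).
\]
Also, $m(t)/t$ is nondecreasing, so $m(h+\delta)-m(h-\delta)\ge2\delta\Jp$. Now \eqref{eq:trace} gives
\begin{align}
\sqrt n\,\|\Theta\|_F\ge\Tr\Theta\ge\tfrac85\delta\Jp>0 .
\label{eq:theta}
\end{align}
Inserting \eqref{eq:m2} and \eqref{eq:theta} into \eqref{eq:two}, we get
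\[
1-\frac{\JH}{\Jp}\ge\Big(\frac1\pi-\frac18\Big)\frac{8\delta}{5h\sqrt n}\ge\frac{1}{300\,n\sqrt d\,(d+\alpha h)},
\]
which implies \eqref{eq:main}.

\emph{Part (ii).}
The range of $R$ is $A$-invariant. Restrict the system to it, let $r\le n$ be its dimension, and choose coordinates with $R=I$.
Then $A$ is skew-symmetric, $m(h)=h^2\Tr Q/2$, and $\zeta(t)\coloneqq e^{-At}\bar x(t)$ is a standard Wiener process with $|\zeta|=|\bar x|$.
Sample at the first time $\tau$ when $|\bar x|^2=rh$.
Dynkin's formula for $|\zeta|^2$ and $|\zeta|^4$ gives
\[
\E\tau=h,\qquad \E\int_0^\tau|\zeta|^2dt=\frac{r^2h^2}{2r+4}.
\]
By rotational invariance, $\E[\zeta(t)\zeta(t)\tp1_{t<\tau}]$ is a multiple of $I$, and it is unchanged when $\zeta$ is replaced by $\bar x$.
The expected cost of a cycle is thus
\[
\frac{\Tr Q}{r}\cdot\frac{r^2h^2}{2r+4}=\frac{r}{r+2}\,m(h),
\]
and $\Jr\ge1+2/r\ge1+2/n$.

\subsection*{Proof of Theorem \ref{th:upper}}
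By scaling time, we take $h=1$.
Below, $C$ denotes absolute constants that may change from line to line, and $(\cdot)_+$ is the positive part.
We distinguish \emph{Case I}, where $a\le d$, from \emph{Case II}, where $a>d\ge2$.

Let $Y$ be a centered quadratic functional of a centered Gaussian process, that is, an element of the second Wiener chaos.
Hypercontractivity \cite[Thm.~5.10]{janson} states that $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$.
As $(Y-\gamma)_+\le|Y|^p/\gamma^{p-1}$ for $\gamma>0$, it follows that
\begin{align}
\E(Y-\gamma)_+\le C\frac{(\Var Y)^{p/2}}{\gamma^{p-1}},\qquad p\in\{1,4,10\}.
\label{eq:hyper}
\end{align}

\emph{Step 1: A bound for all schemes.}
We use the standard relaxation in which the sampler knows the future noise.
Let $\lambda\coloneqq\E c(1)$ and
\begin{align*}
\Delta_-&\coloneqq\E\sup_{0\le t\le1}\int_t^1(c(s)-\lambda)\,ds,\\
\Delta_+&\coloneqq\int_1^\infty\E(\lambda-c(s))_+\,ds .
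\end{align*}
We claim that, when these are finite,
\begin{align}
\Je(1)\ge m(1)-\Delta_--\Delta_+ .
\label{eq:converse}
\end{align}
Let $\Xi\coloneqq\sup_{t\ge0}\int_0^t(\lambda-c)\,ds\ge0$.
Splitting the integral at time $1$ gives $\E\Xi\le\lambda-m(1)+\Delta_-+\Delta_+$.
Given a scheme with $f\le1$, let $\Xi_i$ be the same functional of the increments of $\epsilon$ after $t_i$. Then
\[
\int_0^T(\lambda-\xH\tp Q\xH)\,dt\le\sum_{i\ge0}1_{t_i\le T}\,\Xi_i .
\]
By the strong Markov property, the $i$th term has mean $\mathbb P(t_i\le T)\,\E\Xi$.
Taking expectations, dividing by $T$ and letting $T\to\infty$ gives $\JH\ge\lambda-f\,\E\Xi\ge\lambda-\E\Xi$, which proves \eqref{eq:converse}.

\emph{Step 2: Steep blocks.}
For an integer $r\ge1$, we define an impulse response $g$ and a number $b\ge1$.
With $\mathcal P_j$ and $\mathcal L_j$ the Legendre and Laguerre polynomials, take in Case I
\[
g(t)=\frac1r\sum_{j=0}^{r-1}(2j+1)\mathcal P_j(2t-1),\qquad b=r^2,
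\]
and in Case II, with $\xi=2a(1-t)$,
\[
g(t)=\sqrt{\frac{2a}{r}}\,e^{-\xi/2}\sum_{j=0}^{r-1}\mathcal L_j(\xi),\qquad b=2ar .
\]
These are the classical endpoint Christoffel--Darboux kernels, normalized in $L^2$.
A minimal realization of $g$, which we call a \emph{steep block}, has order $r$ and the single eigenvalue $0$ in Case I or $a$ in Case II.
When it is driven from rest by unit white noise, its output has variance $v(t)=\int_0^tg^2ds$.

We use the following standard facts \cite{szego}.
On $[-1,1]$, $\int\mathcal P_i\mathcal P_j=2\delta_{ij}/(2j+1)$ and $|\mathcal P_j'|\le j(j+1)/2$. On $[1,\infty)$, $\mathcal P_j\ge1$.
On $[0,\infty)$, the functions $e^{-\xi/2}\mathcal L_j(\xi)$ are orthonormal and bounded by $1$ in modulus.
Finally, $\mathcal L_j\ge1$ on $(-\infty,0]$ and $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$.

In both cases these facts give $v(1)\le1$, $g\ge\sqrt b$ on $[1,\infty)$, and $|g'|\le b^{3/2}$ on $[0,1]$.
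In particular, $g\ge\sqrt b/2$ on $[1-1/(2b),1]$. Hence
\begin{align}
v(1+s)-v(1)&\ge bs,&&s\ge0,\label{eq:late}\\
v(1)-v(1-s)&\ge\tfrac18\min(bs,1),&&0\le s\le1.\label{eq:early}
\end{align}
In Case II, $\sum_{j<r}\mathcal L_j$ is the generalized Laguerre polynomial $\mathcal L^{(1)}_{r-1}$, whose squared norm for the weight $\xi e^{-\xi}$ is $r$. Therefore
\begin{align}
\int_0^1v\,dt=\int_0^1(1-t)g(t)^2dt\le\frac1{2a}.
\label{eq:area}
\end{align}

\emph{Step 3: The plant.}
Let $k\ge1$ and $K\ge0$ be integers, and put $q\coloneqq16^K$ and $N\coloneqq kq$.
We take the direct sum of the following blocks, each with its own independent noise input and a weight.
\begin{itemize}
\item At level $\ell=0,\dots,K-1$ there are $k8^\ell$ steep blocks of order $q16^{-\ell}$ and weight $\sqrt q\,4^{-\ell}$.
\item At level $K$ there are $N$ steep blocks of order $1$ and weight $1$.
\item In Case II only, there are also $N$ stable blocks with impulse response $\sqrt{2a}\,e^{-at}$ and weight $1/64$.
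\end{itemize}
If block $i$ has output $\zeta_i$, output variance $v_i$ and weight $\kappa_i$, the running cost is $c=\sum_i\kappa_i\zeta_i^2$.
The total order is at most $4N$, and at most $2N$ when $K=0$.
The minimal polynomial has degree at most $q+1$.

If $n\ge20$, let $q$ be the largest power of $16$ not exceeding $\min(d-1,n/20)$, and let $k=\lfloor n/(4q)\rfloor\ge5$.
If $n<20$ in Case II, let $k=q=1$.
Case I with $n<20$ is left to Step 7.
With these choices the limits on order, degree and $\alpha$ are met, and
\begin{align}
N\ge n/20,\qquad q\ge d/320 .
\label{eq:sizes}
\end{align}

This reset system does come from a plant \eqref{eq:plant}.
Let $(A,B_w,C_z)$ be the direct sum with outputs $\sqrt{\kappa_i}\zeta_i$, which is controllable and observable.
Choose $B_u$ and $C_y$ so that $A-B_uC_z$ and $A-B_wC_y$ are Hurwitz, and let $D_{zu}=I$ and $D_{yw}=I$.
The standard assumptions then hold, and both LQG Riccati equations have the stabilizing solution zero.
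Thus $F=-C_z$ and $L=-B_w$, so $Q=C_z\tp C_z$ and $R=B_wB_w\tp$, as required.

We record three estimates.
Level $K$ in Case I has $v_i(t)=t$, and the stable blocks in Case II have $v_i(t)=1-e^{-2at}$. Hence
\begin{align}
m(1)\ge N/128 .
\label{eq:mass}
\end{align}
Since $\kappa_i^2$ is at most the order of block $i$, we have $\sum_i\kappa_i^2\le4N$, and
\begin{align}
\Var c(t)=2\sum_i\kappa_i^2v_i(t)^2\le8N,\qquad t\le1 .
\label{eq:var}
\end{align}
Let $b_\ell$ be the value of $b$ at level $\ell$. It decreases with $\ell$, and $b_\ell\ge b_0256^{-\ell}$.
All $v_i$ are nondecreasing, and level $\ell$ has total weight at least $k\sqrt q\,2^\ell$.
So \eqref{eq:early} gives, for $0\le\ell\le K$ and $0\le s\le1$,
\begin{align}
\lambda-\E c(1-s)\ge\tfrac18k\sqrt q\,2^\ell\min(b_\ell s,1).
\label{eq:gap}
\end{align}
Steps 4--6 show that $\Delta_-+\Delta_+\le C\varepsilon$, where $\varepsilon\coloneqq\sqrt q/b_0$.

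\emph{Step 4: Late samples.}
For each $t$, $c(t)$ is distributed as $\sum_i\kappa_iv_i(t)Z_i^2$, with independent standard normal $Z_i$.
Put $Y\coloneqq\lambda-\sum_i\kappa_iv_i(1)Z_i^2$, and let $\chi$ be the sum of $Z_i^2$ over the $k$ blocks at level $0$.
By \eqref{eq:late},
\[
\Delta_+\le\E\int_0^\infty(Y-\sqrt q\,b_0s\chi)_+\,ds\le\frac{\E[Y^2/\chi]}{2\sqrt q\,b_0}.
\]
For $k\ge5$ we have $\E\chi^{-2}=1/((k-2)(k-4))\le C/k^2$.
Also $\E Y^4\le CN^2$, by \eqref{eq:var} and hypercontractivity.
The Cauchy--Schwarz inequality gives $\Delta_+\le CN/(k\sqrt q\,b_0)=C\varepsilon$.

For the choice $k=q=1$ in Case II, we have $\lambda\le2$, and the steep block has $v(1+s)-v(1)=e^{2as}-1$. Then
\begin{align*}
\Delta_+&\le\E\int_0^\infty\big(2-(e^{2as}-1)Z_1^2\big)_+ds\\
&\le\tfrac1a\,\E\log(1+2/Z_1^2)\le C\varepsilon .
\end{align*}

\emph{Step 5: Slightly early samples.}
With $T_0\coloneqq1-1/b_K$,
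\begin{align}
\Delta_-\le{}&\int_0^{1/b_K}\E(c(1-s)-\lambda)_+\,ds\nonumber\\
&+\E\sup_{0\le t\le T_0}\int_t^{T_0}(c-\lambda)\,ds .
\label{eq:split}
\end{align}
We bound the first integral using \eqref{eq:hyper}, \eqref{eq:var} and \eqref{eq:gap}.
Put $\beta\coloneqq k\sqrt q\,b_0$. With $p=1$ and $p=4$, the range $s\le1/b_0$ contributes at most
\[
C\int_0^\infty\min\Big(\sqrt N,\frac{N^2}{(\beta s)^3}\Big)ds\le\frac{CN}{\beta}=C\varepsilon .
\]
With $p=10$, the range $1/b_\ell\le s\le1/b_{\ell+1}$, where $\ell<K$, contributes at most
\[
\frac{256^{\ell+1}}{b_0}\cdot\frac{CN^5}{(k\sqrt q\,2^\ell)^9}\le C\varepsilon\,2^{-\ell}.
\]
The first term in \eqref{eq:split} is thus at most $C\varepsilon$.
In Case I, $T_0=0$ and the second term vanishes.

\emph{Step 6: Very early samples in Case II.}
Write $c=c_1+c_2/64$, where $c_1$ comes from the steep blocks and $c_2$ is the sum of the squared outputs of the stable blocks.
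For $t\le T_0$, \eqref{eq:early} at level $K$ gives $\lambda\ge\E c_1(1)\ge\E c_1(t)+N/8$. Hence
\begin{align}
c-\lambda\le\Big(c_1-\E c_1-\frac N{16}\Big)+\frac{c_2-4N}{64}
\label{eq:parts}
\end{align}
on $[0,T_0]$.
We have $\Var c_1\le8N$ there, and $\int_0^1\Var c_1\,dt\le4N/a$ by \eqref{eq:area}.
So \eqref{eq:hyper} with $p=4$ yields
\[
\int_0^{T_0}\E\Big(c_1-\E c_1-\frac N{16}\Big)_+dt\le\frac{C}{Na}.
\]

For the second part of \eqref{eq:parts}, let $I(s)$ be the integral of $c_2$ over $[(T_0-s)_+,T_0]$.
We must bound the mean of the supremum of $I(s)-4Ns$ over $0\le s\le T_0$.
Note that $\E c_2\le N$, and that the covariance of $c_2(t)$ and $c_2(t')$ is at most $2Ne^{-2a|t-t'|}$. Therefore
\[
\E I(s)\le Ns,\qquad \Var I(s)\le2Ns/a .
\]
The range $s\le1/a$ contributes at most $a^{-1}\sup_t\E(c_2(t)-4N)_+\le C/(Na)$, by \eqref{eq:hyper}.
For $j\ge1$, put $s_j\coloneqq2^j/a$. Since $c_2\ge0$, every $s\in[s_j/2,s_j]$ satisfies
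\[
I(s)-4Ns\le I(s_j)-\E I(s_j)-Ns_j .
\]
By \eqref{eq:hyper} with $p=4$, the positive part of the right-hand side has mean at most
\[
C\frac{(Ns_j/a)^2}{(Ns_j)^3}=\frac{C\,2^{-j}}{Na}.
\]
Summing over $j$, we find that the second term in \eqref{eq:split} is at most $C/(Na)$.
This is at most $C\varepsilon$, because $\varepsilon=1/(2a\sqrt q)$ and $N\ge\sqrt q$.

\emph{Step 7: Conclusion.}
Let $\Omega\coloneqq n\sqrt d\,(d+a)$.
The quotient $\varepsilon/N$ equals $1/(Nq^{3/2})$ in Case I and $1/(2aN\sqrt q)$ in Case II.
By \eqref{eq:sizes}, it is at most $C/\Omega$ in both.
Now \eqref{eq:converse} and \eqref{eq:mass} give
\[
\Je(1)\ge(1-C_0/\Omega)\,\Jp(1)
\]
for an absolute constant $C_0$.
If $\Omega\ge2C_0$, it follows that $\Jr\le1+2C_0/\Omega$.

There remain the case $\Omega<2C_0$ and Case I with $n<20$.
In both, $\Omega$ is bounded by an absolute constant.
We then take the scalar integrator, for which Theorem~\ref{th:source} gives $\Jr=3\le1+C/\Omega$.

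\end{document}
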